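# Limits of Predictive Coding for Control from Stacked Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

The PC3 objective of Shu et al. (2020) trains a latent model for control without a decoder. It combines contrastive prediction, consistency and curvature, and adds noise to the target code only. We determine how well this objective can be optimized when each observation is a stack of $k\ge2$ frames. We assume nondegenerate Gaussian process noise, bounded action effects, atomless frames, and stationary data collected with random actions. The latent dynamics are Gaussian, with constant covariance and an $L$-Lipschitz mean, where $L\ge L_0>1$. For a fixed batch size and unrestricted latent dimension, the best population score falls short of its ceiling by

$$(1+o(1))\,4\lambda_2(1-L^{-2})^2\,\frac{(k-1)\ln L}{L^{2(k-1)}}\qquad\text{as }L^{k-1}\to\infty,$$

where $\lambda_2$ is the consistency weight. This value is the same for every such system, and it is attained by a delay line that ignores the actions. For fixed $k$ and fixed latent dimension, we find the rate up to a logarithmic factor. We also show that every near-optimal code depends almost entirely on the oldest states in its window. Adding noise to both codes gives a guarantee on prediction across disjoint windows, with an optimal coefficient.

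## 1. Introduction

Controlling a system from images usually begins with compressing them. Learning Controllable Embedding (LCE) methods learn an encoder together with latent dynamics, and then plan in the latent space (Watter et al., 2015; Levine et al., 2020). Shu et al. (2020) removed the decoder from this pipeline. Their objective, Predictive Coding-Consistency-Curvature (PC3), has three terms, each motivated by a suboptimality bound. It is natural to hope that these bounds can be strengthened to say that a nearly perfect PC3 score implies a good model.

We show that two features of the method together rule this out. First, consecutive observations share frames. Shu et al. suggest buffering to obtain the Markov property, and they stack two images in three of their four domains. Second, the noise that stabilizes training is added to the next code but not to the current one. An encoder can therefore record the newest frame at an amplitude far below the noise, where mispredicting it costs almost nothing. The latent dynamics then amplify the record and receive credit for predicting it.

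Amplification requires gain, so one may expect a Lipschitz bound on the dynamics to favor models that learn the system. To leading order, it does not. Under the assumptions of Section 2, we prove the following.

1. **A sharp amplification inequality.** We find the best constant relating the one-step error of a nonlinear Lipschitz model to the multi-step unpredictability of its code (Theorem 1).
2. **The optimal score.** With unrestricted latent dimension, we determine the asymptotic distance from the optimum to the ceiling, including its leading constant. An action-blind model attains it on every system (Theorem 2). For fixed dimension and stack length, we determine the exponent (Theorem 3).
3. **A consequence for every near-optimal model.** Its code is stale. A controller that reads the code at the training noise level is, up to an explicit error, no better than one with delayed observations (Theorem 4).
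4. **A repair.** If both codes are perturbed, the scores certify information between disjoint windows (Proposition 2).

These results concern the population objective. We do not claim that gradient training finds the models we construct.

## 2. Background

We use the system class of Shu et al., with the following explicit conditions. They are in force throughout.

**Assumption 1.**

- The state $S_t\in\mathbb R^{n_s}$ satisfies $S_{t+1}=f_{\mathcal S}(S_t,U_t)+w_t$. Here $f_{\mathcal S}$ is measurable, $w_t\sim\mathcal N(0,\Gamma)$, and $\Gamma\succ0$.
- The action set is bounded, and $b:=\sup_{s,u,u'}\|\Gamma^{-1/2}(f_{\mathcal S}(s,u)-f_{\mathcal S}(s,u'))\|$ is finite.
- Frames are $O_t=\rho(S_t)\in\mathbb R^p$, where $\rho$ is measurable and has Lebesgue-null level sets.
- The training process $(S_t,U_t)_{t\in\mathbb Z}$ is stationary. Each $U_t$ and $w_t$ is drawn independently of the other and of the past, including $S_t$.

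The map $\rho$ need not be injective, so a frame may show position and hide velocity. The observation is $X_t=(O_{t-k+1},\dots,O_t)$, with $k\ge2$ unless stated otherwise.

A *model* consists of a measurable encoder $E$, with square-integrable code $Z_t=E(X_t)\in\mathbb R^n$, and latent dynamics

$$F(\cdot\mid z,u)=\mathcal N(f(z,u),\Sigma),\qquad f\in C^1,\quad \Sigma\succ0.$$

The covariance may be learned, but it does not depend on $(z,u)$. The model has *gain at most $L$* if $f(\cdot,u)$ is $L$-Lipschitz for every $u$. It is *action-blind* if $f$ does not depend on $u$.

Write $C=(Z_t,U_t)$ and $Y=Z_{t+1}+\epsilon$, with independent $\epsilon\sim\mathcal N(0,\sigma^2I)$. Let $(C^j,Y^j)_{j\le K}$ be independent copies, and let $\eta\sim\mathcal N(0,\delta^2I)$. PC3 maximizes $\lambda_1\ell_{\rm cpc}+\lambda_2\ell_{\rm cons}-\lambda_3\ell_{\rm curv}$, where

$$\ell_{\rm cpc}=\mathbb E\ln\frac{F(Y^1\mid C^1)}{\frac1K\sum_jF(Y^1\mid C^j)},\qquad \ell_{\rm cons}=\mathbb E\ln F(Y\mid C),$$

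$$\ell_{\rm curv}=\mathbb E\|f(C+\eta)-f(C)-\nabla f(C+\eta)\eta\|^2 .$$

All our results also hold if the gradient is evaluated at $C$. We fix the system, $K\ge2$, $\sigma,\delta,\lambda_1,\lambda_2>0$ and $\lambda_3\ge0$. Constants and $o(1)$ terms may depend on them. For vectors, $\operatorname{Var}$ denotes the trace of the covariance. We write $Q$ for the standard Gaussian upper tail.

## 3. Optimal Scores with Stacked Frames

### 3.1 The Deficit of a Model

Each of the three terms has a best conceivable value. We measure a model by its distance from these values.

**Definition 1.** Let

$$\Delta_{\rm cpc}=\ln K-\ell_{\rm cpc},\qquad \Delta_{\rm cons}=-\tfrac n2\ln(2\pi e\sigma^2)-\ell_{\rm cons}.$$

The *deficit* is $\Delta=\lambda_1\Delta_{\rm cpc}+\lambda_2\Delta_{\rm cons}+\lambda_3\ell_{\rm curv}\ge0$. We write $\Delta_n^*(k,L)$ for its infimum over models of dimension $n$ and gain at most $L$, and set $\Delta^*(k,L)=\inf_n\Delta^*_n(k,L)$.

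For each $n$, maximizing PC3 is the same as minimizing $\Delta$. Without a gain bound, a vanishing deficit is compatible with any linear guess about the dynamics (proof in Appendix A.1).

**Proposition 1.** *Let $\psi$ be a bounded feature map such that $\psi(O_t)$ is atomless. Let $\hat A,\hat B$ be arbitrary matrices of matching sizes. The model with $\Sigma=\sigma^2I$ and*

$$E(X_t)=\big(\gamma\psi(O_{t-1}),\ \gamma^{-1}\psi(O_t)\big),\qquad f(z,u)=\big(\gamma^2z^{(2)},\ \hat Az^{(2)}+\gamma^{-1}\hat Bu\big)$$

*has zero curvature, and its deficit tends to zero as $\gamma\to\infty$.*

The mean rollouts of this model are $z_t=(\gamma y_{t-1},\gamma^{-1}y_t)$, where $y_{t+1}=\hat Ay_t+\hat Bu_t$. A latent planner therefore plans for the system $(\hat A,\hat B)$, which need have no relation to the true one. Reversing the sign of $\hat B$ does not change the limiting score.

### 3.2 Amplification under a Gain Bound

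Define the residual and its mean square by

$$W_t=Z_t-f(Z_{t-1},U_{t-1}),\qquad D=\mathbb E\|W_t\|^2.$$

Let $\mathcal F_t$ be generated by the states up to time $t$ and by all actions, past and future. Then

$$V_h=\mathbb E\operatorname{Var}(Z_0\mid\mathcal F_{-h})$$

is the variance of the code caused by the last $h$ disturbances.

Let $A_h$ be the $h\times h$ lower-triangular matrix with entries $L^{i-j}$ for $i\ge j$, and put $G_h=\|A_h\|_{\rm op}^2$. The next result is proved in Appendix A.2.

**Theorem 1.** *Let $L\ge1$. Every model of gain at most $L$ satisfies*

$$V_h\le G_hD\qquad(h\ge1).$$

*For $h=k$, equality holds for a linear model on white-noise frames. For $h=1$, no gain bound is needed.*

Thus no nonlinear model, in any dimension, amplifies its errors better than a linear delay line does. We will use two properties of the constant:

$$G_{k-m}\le L^{-2m}G_k\quad(1\le m<k),\qquad G_k=(1+o(1))\frac{L^{2(k-1)}}{(1-L^{-2})^2}.\tag{1}$$

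The second holds as $L^{k-1}\to\infty$ with $L\ge L_0>1$. The usual compounding argument gives $(1+L+\dots+L^{k-1})^2$ in place of $G_k$. For fixed $L$, that is too weak to give the leading constant below.

### 3.3 The Optimal Deficit

Our main result is proved in Appendices A.3 to A.5.

**Theorem 2.** *Fix any system satisfying Assumption 1.*

*(a) For every $k\ge2$ and $L\ge1$, there is an action-blind model, of some finite dimension, with linear $f$, gain at most $L$, and*

$$\Delta\le\frac{\lambda_1+2\lambda_2\ln(KG_k)}{G_k-1}.$$

*(b) Fix $L_0>1$. As $G_k\to\infty$, uniformly over $k\ge2$ and $L\ge L_0$,*

$$\Delta^*(k,L)=(1+o(1))\,\frac{2\lambda_2\ln G_k}{G_k}.$$

Substituting (1) gives the formula in the abstract. The limit covers two frames with growing gain, and also a fixed gain with a growing stack.

The model in (a) hashes each frame to a symbol and passes the symbols through a shift register with increasing amplitudes. It works equally well when $f_{\mathcal S}=0$ and there is nothing to predict. By (b), a model that exploits the true dynamics and the actions can improve on its deficit only by a factor $1-o(1)$.

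The system drops out for the following reason. A very small contrastive deficit forces almost all pairs of independent windows to have distant codes. Because the process noise has a density, the same is then true of two windows that share their past and their actions. The code is therefore unpredictable over $k$ steps, and Theorem 1 turns this into a one-step error.

The same conclusion holds at the level of exponents in any fixed dimension, including $n=1$ (proof in Appendix A.6).

**Theorem 3.** *Fix $n\ge1$ and $k\ge2$. There are $c_1,c_2>0$ such that, for all large $L$,*

$$c_1\,G_k^{-n/(n+2)}\ \le\ \Delta_n^*(k,L)\ \le\ c_2\Big(\frac{\ln G_k}{G_k}\Big)^{n/(n+2)}.$$

*The upper bound is achieved by action-blind models. In contrast, for $k=1$ the deficit is bounded away from zero, uniformly in the gain and the dimension.*

## 4. Consequences for Control

### 4.1 Near-Optimal Codes Are Stale

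So far we have shown that some near-optimal models are useless. We now show that all of them resemble a delay line.

Let a controller take over from the stationary process at time $0$. It runs for $T$ steps, with costs $c(S_t,U_t)\in[0,c_{\max}]$. We compare two infima of the expected total cost, both over randomized, history-dependent controllers:

- $J(E)$, for controllers that observe $E(X_t)+\epsilon_t$, with independent $\epsilon_t\sim\mathcal N(0,\sigma^2I)$;
- $J_h$, for controllers that observe the exact states up to time $t-h$.

Put $C_0=1+1/Q(b/2)$. The next result is proved in Appendix B.1.

**Theorem 4.** *(a) Fix $L_0>1$, let $L\ge L_0$, and let $G_k$ be sufficiently large. Every model of gain at most $L$ with $\Delta\le3\lambda_2\ln G_k/G_k$ satisfies*

$$\mathbb E\operatorname{Var}(Z_t\mid S_{t-k+1},\dots,S_{t-k+m})\le2C_0L^{-2m}\operatorname{Var}(Z_t)\qquad(1\le m<k).$$

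*(b) For $L\ge1$ and $h\ge1$, every model of gain at most $L$ satisfies*

$$J(E)\ge J_h-c_{\max}T^2e^{b^2T/2}\sqrt{C_0G_h\,(e^{2\Delta/\lambda_2}-1)}.$$

*For $h=1$, no gain bound is needed.*

For fixed $T$, every sequence of models with $\Delta\to0$ thus pays for at least one step of delay. If $k$ is also fixed and $L\to\infty$, the models in (a) have $G_{k-1}\Delta=O(L^{-2}\ln L)$, so they pay for $k-1$ steps.

One step of delay can cost nearly everything. Take

$$S_{t+1}=\sin(S_t/\nu^2)+U_t+w_t,\qquad U_t\in[-1,1],\qquad w_t\sim\mathcal N(0,\nu^2),$$

with $O_t=S_t$ and cost $\min(1,|s|/\sqrt\nu)$. Given the code $\gamma O_t$ with $\gamma$ large enough, a controller can cancel the sine term. Its cost at each step after the first tends to $0$ as $\nu\to0$.

A delayed controller must choose $U_t$ independently of $w_{t-1}$. The phase $w_{t-1}/\nu^2$ modulo $2\pi$ tends to the uniform law in total variation, and the sine of a uniform phase is atomless. Hence its cost at each such step tends to $1$.

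Part (b) does require noisy readout. A planner with exact access to the code can use its small components, but Proposition 1 shows that a vanishing deficit does not make their dynamics correct.

### 4.2 Perturbing Both Codes

Our results do not contradict Lemma 2 of Shu et al. The regularizer in that lemma samples the encoder at both times, whereas their training loss perturbs only the target.

Suppose we instead use $\tilde Z_t=Z_t+\epsilon_t$ as both input and target. Denote the resulting scores by $\tilde\ell_{\rm cpc}$ and $\tilde\Delta_{\rm cons}$. The next result is proved in Appendix B.2.

**Proposition 2.** *For every model, with no bound on its gain,*

$$I(\tilde Z_k\,;\,\tilde Z_0,U_0,\dots,U_{k-1})\ \ge\ \tilde\ell_{\rm cpc}-(k-1)\tilde\Delta_{\rm cons}.$$

*No smaller coefficient than $k-1$ is valid for all systems and batch sizes.*

The windows $X_0$ and $X_k$ share no frames. So if $\lambda_2\ge(k-1)\lambda_1$, any model that outscores the best constant-encoder model carries information about frames it has not seen. For smaller $\lambda_2$ and large batches, that baseline can be outscored on white noise.

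## 5. Comparison with Reported Scores

The effect is visible at moderate gain. The pendulum experiment of Shu et al. uses $k=2$, $n=3$, $K=256$, $\sigma=0.1$ and $\delta=0.01$, where we read the last two as standard deviations. The table compares their reported scores with bounds for the construction of Theorem 3 at $L=80$. The bounds are calculated in Appendix B.3; we ran no experiments.

| Model | $\ell_{\rm cpc}$ | $\ell_{\rm cons}$ | $\ell_{\rm curv}$ |
|---|---|---|---|
| Ideal value | 5.55 | 2.65 | 0 |
| PC3 on the pendulum (their Table 1) | 4.58 | 2.13 | 0.03 |
| Action-blind delay line on white noise | > 4.98 | > 2.27 | < $10^{-6}$ |

Their trained models control the pendulum well. The three scores alone do not certify this, since a model of pure noise does better on each.

## 6. Related Work

**LCE Approaches.** Levine et al. (2020) introduced the prediction, consistency and curvature analysis, and Shu et al. (2020) made it decoder-free. The closest earlier example is in Section 4.2 of Shu et al. It shows on a two-point system that the contrastive term alone permits wrong dynamics. They respond by adding the consistency term and the target noise, and our results apply to that repaired objective. Rakelly et al. (2021) show that exact maximizers of forward mutual information are sufficient for control. Their result concerns the information in a noiseless code, not its scale or the learned dynamics.

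**Shortcuts in Predictive Learning.** It is well known that content shared between views can give trivial solutions (Doersch et al., 2015; Tian et al., 2020). Chu et al. (2017) observed networks hiding information at low amplitude. Proposition 1 combines these two ideas. Martini et al. (2026) compare overlapping and disjoint windows empirically.

Other failures rely on slow distractors (Sobal et al., 2022; Gulati & Nemenman, 2026) or on specially constructed systems. For example, Kang et al. (2026) construct a planning failure for a regularized joint-embedding objective. A²-JEPA (2026) gives a linear system in which the forward loss is indifferent to the immediate action response. Theorem 2 instead gives matching bounds on every system satisfying Assumption 1.

**Inequalities and Noise Injection.** The geometric-sum bound for Lipschitz models appears in Asadi et al. (2018), for model rollouts. Theorem 1 concerns the best forecast of a stationary code. For $L=1$, its constant is that of a discrete Wirtinger inequality of Fan, Taussky and Todd (1955). Our contrastive bounds adapt standard pairwise error estimates for Gaussian channels (Gallager, 1968). The small-ball comparison in Appendix A.6 is of the type studied by Alon and Yuster (1995). Noisy dynamics inputs were used for smoothing by Nguyen et al. (2021), and the objective in Section 4.2 is related to the conditional entropy bottleneck (Fischer, 2020).

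## 7. Conclusion

Under Assumption 1, with stacked frames and constant-covariance latent dynamics, the asymptotically optimal PC3 deficit is set by the stack length, the gain and the consistency weight. An action-blind delay line attains it, so the bounds of Shu et al. cannot be strengthened to a control guarantee based on a small deficit alone. Perturbing both codes yields a sharp guarantee on prediction. We leave open the logarithmic gap in Theorem 3, the case $L=1$ of Theorem 2(b), and lower bounds for state-dependent covariances or degenerate process noise.

# Supplementary Materials

## A. Proofs in Section 3

A superscript $\circ$ denotes an independent copy. We may assume $D<\infty$, since otherwise $\Delta=\infty$.

### A.1 Bounds on the Deficits and Proof of Proposition 1

**Lemma 1.** *Every model satisfies*

$$\Delta_{\rm cons}\ge\tfrac12\ln(1+D/\sigma^2),\tag{2}$$

$$\Delta_{\rm cpc}\ge(\ln2)\,\mathbb E\,Q\big(\|Z_0-Z_0^\circ\|/2\sigma\big).\tag{3}$$

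*If $\Sigma=\sigma^2I$, then $\Delta_{\rm cons}=D/2\sigma^2$. In that case, with $W=W_{t+1}$ and $d=f(C^\circ)-f(C)$,*

$$\Delta_{\rm cpc}\le(K-1)\,\mathbb E\exp\frac{4\langle W,d\rangle-\|d\|^2}{8\sigma^2}\le(K-1)\,\mathbb E\exp\Big(\frac{\|W\|^2}{\sigma^2}-\frac{\|d\|^2}{16\sigma^2}\Big).\tag{4}$$

*Proof.* The likelihood $\ell_{\rm cons}$ is maximized at $\Sigma=\sigma^2I+\mathbb EWW^\top$. Hence

$$\Delta_{\rm cons}\ge\tfrac12\ln\det(I+\mathbb EWW^\top/\sigma^2),$$

which implies (2). The value at $\Sigma=\sigma^2I$ follows by substitution.

Put $r_j=F(Y^1\mid C^j)/F(Y^1\mid C^1)$. Then

$$\Delta_{\rm cpc}=\mathbb E\ln\Big(1+\sum_{j\ge2}r_j\Big)\ge(\ln2)\,\mathbb P(r_2\ge1).$$

Condition on the first two transitions, leaving their target noises random. The sets

$$B_1=\{y:F(y\mid C^2)\ge F(y\mid C^1)\},\qquad B_2=\{y:F(y\mid C^1)\ge F(y\mid C^2)\}$$

cover $\mathbb R^n$. So $\mathbb P(Y^1\in B_1)+\mathbb P(Y^2\in B_2)$ is at least the integral of the smaller of the two target densities. That integral is $2Q(\|Z^1_{t+1}-Z^2_{t+1}\|/2\sigma)$. By exchangeability, both probabilities have expectation $\mathbb P(r_2\ge1)$. This proves (3).

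For (4), use $\ln(1+\sum r_j)\le\sum\sqrt{r_j}$ and

$$\ln r_2=\big(\langle W+\epsilon,d\rangle-\|d\|^2/2\big)/\sigma^2.$$

Integrating $\sqrt{r_2}$ over $\epsilon$ gives the first bound. The second follows from $4\langle W,d\rangle\le8\|W\|^2+\|d\|^2/2$. ∎

*Proof of Proposition 1.* The map $f$ is linear, so its curvature is zero. The first block of $W$ vanishes, and the second is uniformly $O(1/\gamma)$. Also,

$$\|d\|\ge\gamma\|\psi(O_t)-\psi(O_t^\circ)\|\to\infty\quad\text{almost surely}.$$

Lemma 1 and dominated convergence give $\Delta\to0$. ∎

### A.2 Proof of Theorem 1

Index the rows and columns of $A_h$ from $0$. The matrix $A_h^\top A_h$ has positive entries, so its top eigenvalue $G_h$ has a positive eigenvector $v$. Put $a=A_hv$ and normalize so that $\|a\|=1$. Then $\|v\|^2=1/G_h$. With $a_{-1}=v_h=0$, the identities $a=A_hv$ and $A_h^\top a=G_hv$ become

$$a_j=La_{j-1}+v_j,\qquad v_j-Lv_{j+1}=a_j/G_h.\tag{5}$$

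Since $L\ge1$, the sequence $a_j$ increases and $v_j$ decreases. Hence the weights

$$\mu_j=\frac{v_j}{La_{j-1}}\qquad(1\le j\le h)$$

decrease to $\mu_h=0$.

Let $P=f(Z_{-1},U_{-1})$, so that $Z_0=P+W_0$. Apply the operator $\mathbb E[\cdot\mid\mathcal F_{-j}]-\mathbb E[\cdot\mid\mathcal F_{-j-1}]$ to $Z_0$, $P$ and $W_0$. Call the $L^2$ norms of the results $\alpha_j$, $\beta_j$ and $\omega_j$. Orthogonality of martingale differences and the triangle inequality give

$$V_j=\sum_{i<j}\alpha_i^2,\qquad\sum_j\omega_j^2\le D,\qquad\alpha_j\le\beta_j+\omega_j,\qquad\beta_0=0.$$

A nonlinear $f$ need not satisfy $\beta_j\le L\alpha_{j-1}$, but a cumulative version holds. The variable $f(\mathbb E[Z_{-1}\mid\mathcal F_{-j-1}],U_{-1})$ is $\mathcal F_{-j-1}$-measurable. Comparing $P$ with it and using stationarity gives

$$\sum_{i\le j}\beta_i^2=\mathbb E\operatorname{Var}(P\mid\mathcal F_{-j-1})\le L^2V_j=L^2\sum_{i<j}\alpha_i^2.\tag{6}$$

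Multiply (6) by $\mu_j-\mu_{j+1}\ge0$ and sum over $1\le j<h$:

$$\sum_{j=1}^{h-1}\mu_j\beta_j^2\le\sum_{j=0}^{h-1}\frac{Lv_{j+1}}{a_j}\alpha_j^2.\tag{7}$$

For $1\le j<h$, Cauchy–Schwarz and (5) give

$$\frac{\alpha_j^2}{a_j}\le\frac{(\beta_j+\omega_j)^2}{La_{j-1}+v_j}\le\frac{\beta_j^2}{La_{j-1}}+\frac{\omega_j^2}{v_j}.$$

For $j=0$, the same bound holds without the $\beta$ term. Multiply by $v_j$, sum over $j$, and apply (7). We obtain

$$D\ge\sum_{j<h}\frac{v_j-Lv_{j+1}}{a_j}\alpha_j^2=\frac{V_h}{G_h}.$$

For $h=1$, the argument does not use (6), so no gain bound is needed.

For equality, take independent standard Gaussian frames and set

$$Z_t=(a_jO_{t-j})_{j<k},\qquad f(z)=L(0,z_0,\dots,z_{k-2}).$$

Then $V_k=1$ and $D=\|v\|^2=1/G_k$. ∎

*Proof of (1).* The last $k-m$ rows and first $k-m$ columns of $A_k$ dominate $L^mA_{k-m}$ entrywise. All entries are nonnegative, so the first claim follows.

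After its rows are reversed, $L^{-(k-1)}A_k$ has entries $L^{-i-j}\mathbf 1\{i+j<k\}$. The infinite rank-one matrix $(L^{-i-j})_{i,j\ge0}$ has norm $(1-L^{-2})^{-1}$. The squared Frobenius distance between the two is $\sum_{s\ge k}(s+1)L^{-2s}$, which tends to zero in the stated limit. ∎

### A.3 Proof of Theorem 2(a)

We first show that every system can imitate white noise.

**Lemma 2.** *For every finite alphabet $\mathcal A$, there are measurable maps $\pi:\mathbb R^p\to\mathcal A$ for which the law of $(\pi(O_0),\dots,\pi(O_k))$ is arbitrarily close to uniform.*

*Proof.* Each state has a density given the past, and the level sets of $\rho$ are null. Hence the $2(k+1)$ frames $O_0,\dots,O_k,O_0^\circ,\dots,O_k^\circ$ are almost surely distinct.

Partition $\mathbb R^p$ into cubes and label the cubes independently and uniformly. As the mesh shrinks, these frames lie in distinct cubes with probability tending to one. Let $p_\pi(x)$ be the probability of a word $x\in\mathcal A^{k+1}$, given the labels. Its first two moments tend to $|\mathcal A|^{-(k+1)}$ and $|\mathcal A|^{-2(k+1)}$. Therefore

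$$\mathbb E_\pi\sum_x\big(p_\pi(x)-|\mathcal A|^{-(k+1)}\big)^2\to0,$$

and suitable labelings exist. ∎

Consider an action-blind model whose code is a fixed function of the symbols $\xi_t=\pi(O_t)$ in its window. Its deficit is a polynomial in the probabilities of words of length $k+1$. By Lemma 2, we may evaluate such a model on independent uniform symbols, with an arbitrarily small error.

Write $G=G_k$ and take $a,v$ from (5) with $h=k$. Use $M$ symbols, and let $e_t\in\mathbb R^M$ be the one-hot vector of $\xi_t$. Set

$$Z_t=\gamma\,(a_0e_t,\ a_1e_{t-1},\ \dots,\ a_{k-1}e_{t-k+1}),\qquad f(z)=L(0,z_0,\dots,z_{k-2}),\qquad\Sigma=\sigma^2I.$$

This model has gain $L$ and zero curvature. Block $j$ of $W_{t+1}$ is $\gamma v_je_{t+1-j}$, so $D=\gamma^2/G$. Block $j$ of $f(Z_t)$ is $\gamma(a_j-v_j)e_{t+1-j}$.

With probability at least $1-k/M$, two independent windows differ at every lag. On that event,

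$$4\langle W,d\rangle-\|d\|^2=-\gamma^2\big(4\langle v,a-v\rangle+2\|a-v\|^2\big)=-2\gamma^2(1-1/G).$$

Off that event, the integrand in (4) is bounded independently of $M$. Choose $\gamma^2=4\sigma^2G\ln(KG)/(G-1)$. Then

$$\Delta_{\rm cons}=\frac{2\ln(KG)}{G-1},\qquad\Delta_{\rm cpc}\le\frac{K-1}{KG}+O(1/M).$$

For large $M$, the second quantity is strictly below $1/(G-1)$. The slack absorbs the error from Lemma 2. ∎

### A.4 Removing the Actions

Theorem 1 conditions on future actions. The next lemma removes this conditioning, at a cost that does not depend on $h$. Let $\mathcal S_t$ be generated by the states up to time $t$ alone.

**Lemma 3.** $\mathbb E\operatorname{Var}(Z_0\mid\mathcal S_{-h})\le C_0V_h$.

*Proof.* Fix a state, and let $p_u$ be the next-state density under action $u$. Assumption 1 gives

$$\int\min(p_u,p_{u'})\ge\kappa:=2Q(b/2).$$

Let $g$ be a square-integrable function of the next state, with mean $m_u$ and variance $s_u$ under $p_u$. Integrate the inequality

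$$\|m_u-m_{u'}\|^2\le2\|g-m_u\|^2+2\|g-m_{u'}\|^2$$

against $\min(p_u,p_{u'})$. This gives $\kappa\|m_u-m_{u'}\|^2\le2(s_u+s_{u'})$. Averaging over independent training actions yields $\operatorname{Var}(m_U)\le(2/\kappa)\mathbb Es_U$. Hence

$$\operatorname{Var}g\le C_0\,\mathbb E\operatorname{Var}(g\mid U).\tag{8}$$

For $-h\le t<0$, define

$$M_t=\mathbb E[Z_0\mid\mathcal S_{t+1}]-\mathbb E[Z_0\mid\mathcal S_t],\qquad N_t=M_t-\mathbb E[M_t\mid\mathcal S_t,U_t].$$

Applying (8) conditionally on $\mathcal S_t$ gives $\mathbb E\|M_t\|^2\le C_0\mathbb E\|N_t\|^2$.

The noise $w_t$ is independent of $\mathcal F_t$, so $\mathbb E[N_t\mid\mathcal F_t]=0$. Thus the $N_t$ are orthogonal to each other and to $\mathbb E[Z_0\mid\mathcal F_{-h}]$. The Markov property gives $\mathbb E[Z_0\mid\mathcal S_{t+1},U_t]=\mathbb E[Z_0\mid\mathcal S_{t+1}]$, so

$$\mathbb E\langle Z_0,N_t\rangle=\mathbb E\langle M_t,N_t\rangle=\mathbb E\|N_t\|^2.$$

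Bessel's inequality now gives

$$V_h\ge\sum_t\mathbb E\|N_t\|^2\ge C_0^{-1}\sum_t\mathbb E\|M_t\|^2=C_0^{-1}\,\mathbb E\operatorname{Var}(Z_0\mid\mathcal S_{-h}).\qquad∎$$

### A.5 Proof of Theorem 2(b)

The upper bound is part (a). For the lower bound, take any sequence of parameters and models with

$$L\ge L_0,\qquad G=G_k\to\infty,\qquad\Delta\le3\lambda_2\ln G/G.$$

Models with a larger deficit already satisfy the claim. Put $\Lambda=\sigma^2\ln G$. By (2), eventually

$$D\le7\Lambda/G.\tag{9}$$

We will prove

$$V_k\ge(4-o(1))\Lambda.\tag{10}$$

Theorem 1 and (2) then give the required bound,

$$\Delta\ge\frac{\lambda_2}2\ln\Big(1+\frac{V_k}{G\sigma^2}\Big)\ge(2\lambda_2-o(1))\frac{\ln G}G.$$

**Step 1: reduce to boundedly many states.** Fix $\theta\in(0,1/5)$ and an integer $m\ge1$, and put $R=\sqrt{8\Lambda}$. By splitting into finitely many subsequences, we may assume that $m'=\min(m,k)$ is constant.

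Call $H=(S_{-k+1},\dots,S_{-k+m'})$ the *head* of the window. The code $Z_0$ is a function of $S_{-k+1},\dots,S_0$. By the Markov property, $\mathbb E[Z_0\mid\mathcal S_{-k+m'}]=g(H)$ for some function $g$.

If $m'=k$, then $Z_0=g(H)$. Otherwise Lemma 3, Theorem 1, (1) and (9) give

$$\mathbb E\|Z_0-g(H)\|^2\le C_0G_{k-m}D\le7C_0L^{-2m}\Lambda.\tag{11}$$

In both cases, the event $\mathcal B=\{\|Z_0-g(H)\|>\theta R\}$ has probability at most

$$q:=C_0L_0^{-2m}/\theta^2.$$

Call a head *good* if $\mathbb P(\mathcal B\mid H)\le1/2$. By Markov's inequality, a head fails to be good with probability at most $2q$.

**Step 2: independent heads are far apart.** Let $\mathcal P$ be the set of pairs of good heads whose images under $g$ are within $(1-3\theta)R$ of each other. Given $(H,H^\circ)\in\mathcal P$, both windows avoid $\mathcal B$ with probability at least $1/4$. By (3),

$$\tfrac14\,\mathbb P\big((H,H^\circ)\in\mathcal P\big)\le\mathbb P\big(\|Z_0-Z_0^\circ\|\le(1-\theta)R\big)\le\frac{\Delta_{\rm cpc}}{(\ln2)\,Q\big((1-\theta)\sqrt{2\ln G}\big)}.$$

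The numerator is at most $G^{-1+o(1)}$, and the denominator is $G^{-(1-\theta)^2+o(1)}$. The ratio therefore tends to zero.

**Step 3: heads with a common past are far apart.** Keep $\mathcal F_{-k}$ and redraw $w_{-k},\dots,w_{-1}$. This gives a second window with head $H^*$ and code $Z_0^*$. It has the same law as the first, and

$$\mathbb E\|Z_0-Z_0^*\|^2=2V_k.$$

By stationarity, the laws of $(H,H^*)$ and $(H,H^\circ)$ depend only on the system and on $m'$. The first has a Lebesgue density. The second has an everywhere positive density, since $\Gamma\succ0$. The first is therefore absolutely continuous with respect to the second. Both measures are fixed along the sequence, so Step 2 implies

$$\mathbb P\big((H,H^*)\in\mathcal P\big)\to0.$$

With probability at least $1-6q-o(1)$, both heads are good, both windows avoid $\mathcal B$, and $(H,H^*)\notin\mathcal P$. On that event, $\|Z_0-Z_0^*\|\ge(1-5\theta)R$. Hence

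$$\liminf V_k/\Lambda\ge4(1-5\theta)^2(1-6q).$$

Let $m\to\infty$ and then $\theta\to0$. This proves (10). ∎

### A.6 Proof of Theorem 3

Constants in this section may also depend on $n$ and $k$.

**Lower bound.** Markov's inequality gives $\mathbb P(\|Z_0-Z_0^*\|\le2\sqrt{V_k})\ge1/2$. Since $k$ is fixed, the absolute continuity in Step 3 applies to whole windows. So there is $c>0$, depending only on the system and $k$, such that

$$\mathbb P\big(\|Z_0-Z_0^\circ\|\le2\sqrt{V_k}\big)\ge c.\tag{12}$$

Partition $\mathbb R^n$ into cubes of diameter $\sigma$, with masses $p_i$ under the law of $Z_0$. Each cube lies within distance $x$ of at most $N=O((1+x/\sigma)^n)$ cubes. Using $2p_ip_j\le p_i^2+p_j^2$, we get

$$\mathbb P(\|Z_0-Z_0^\circ\|\le x)\le N\sum_ip_i^2\le N\,\mathbb P(\|Z_0-Z_0^\circ\|\le\sigma).$$

Together with (12), (3) and Theorem 1, this gives

$$\Delta_{\rm cpc}\ge c'(1+G_kD/\sigma^2)^{-n/2}.$$

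If $D/\sigma^2\le G_k^{-n/(n+2)}$, this is the claimed bound. Otherwise the bound follows from (2).

For $k=1$, suppose $\Delta\to0$. Then $V_1\le D\to0$. By (12) and (3), eventually $\Delta_{\rm cpc}\ge c(\ln2)Q(1/2)$, a contradiction. This argument uses neither the gain nor the dimension.

**Construction.** Choose a 1-Lipschitz $C^1$ function $\chi$ such that

$$\chi(i+y)=(-1)^iy\qquad(i\in\mathbb Z,\ |y|\le2/5).$$

A triangle wave with rounded corners will do. Let $1\le M\le L/10$ be an integer, let $r>0$, and put $R=Mr$. Take $\Sigma=\sigma^2I$, and let $f$ apply $z\mapsto Lr\chi(z/r)$ to each coordinate. Its gain is $L$.

For $|i|\le M$, define $\phi_i(y)=ir+(-1)^iy/L$. If $|y|\le2R$, then

$$|\phi_i(y)-ir|\le r/5,\qquad|\phi_i(y)|\le2R,\qquad f(\phi_i(y))=y.$$

Apply Lemma 2 with alphabet $\{-M,\dots,M\}^n$. We may then give each coordinate its own independent uniform symbols $\xi_t$. Define that coordinate of the code by

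$$Z_t=\phi_{\xi_{t-k+1}}\circ\dots\circ\phi_{\xi_t}(0).$$

Applying $f$ removes the outermost map. Hence each coordinate of $W_{t+1}$ has magnitude

$$|\xi_{t+1}|\,rL^{-(k-1)}\le RL^{-(k-1)}.\tag{13}$$

The map $f$ is affine within $r/5$ of each code coordinate. So coordinate $i$ of the Taylor remainder has magnitude at most $2L|\eta_i|\mathbf 1\{|\eta_i|>r/5\}$. Cauchy–Schwarz and the Gaussian tail bound give

$$\ell_{\rm curv}\le10nL^2\delta^2e^{-r^2/(100\delta^2)}.\tag{14}$$

**Choice of parameters.** Set

$$r_0=15\delta\sqrt{k\ln L},\qquad R=\big(r_0^nL^{2(k-1)}\big)^{1/(n+2)},\qquad M=\lfloor\min(L/10,\ R/r_0)\rfloor,\qquad r=R/M.$$

For large $L$, we have $M\ge1$, $r\ge r_0\ge\max(1,\sigma)$ and $R\le L^{k-1}$. By (14), $\ell_{\rm curv}=O(L^{-2(k-1)})$.

We claim that a coordinate of $f(Z_t)$ falls in any given interval of length $r_0$ with probability $O(r_0/R)$. There are two cases.

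- If $R/r_0\le L/10$, the interval is compatible with at most two values of the outermost remaining symbol. The probability is at most $2/(2M+1)\le2r_0/R$.
- Otherwise $M=\lfloor L/10\rfloor$. The coordinate takes $(2M+1)^{k-1}$ equally likely values, separated by at least $\frac35rL^{-(k-2)}$. The probability is at most

$$\frac{1+2r_0L^{k-2}/r}{(2M+1)^{k-1}}=O\big(L^{-(k-1)}+r_0/R\big)=O(r_0/R).$$

Summing over intervals, and using independence of the coordinates, gives

$$\mathbb Ee^{-\|d\|^2/(16\sigma^2)}=O\big((r_0/R)^n\big).$$

By (13), $\|W\|^2\le nR^2L^{-2(k-1)}=n(r_0/R)^n$, which tends to zero. Lemma 1 now yields

$$\Delta=O\big((r_0/R)^n\big)=O\Big(\big(L^{-2(k-1)}\ln L\big)^{n/(n+2)}\Big).$$

By (1), this is the stated upper bound. ∎

## B. Proofs in Sections 4 and 5

### B.1 Proof of Theorem 4

**(a)** The bound (10) holds along every admissible sequence. Hence $\operatorname{Var}Z_0\ge V_k\ge3.5\Lambda$ once $G_k$ is large enough. Inequality (11) holds for all $1\le m<k$ as soon as (9) does. Combining the two proves the claim.

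**(b)** Let $\bar Z_t=\mathbb E[Z_t\mid\mathcal S_{t-h}]$, computed under the training law and regarded as a fixed function of past states. By Lemma 3, Theorem 1 and (2),

$$\mathbb E\|Z_t-\bar Z_t\|^2\le\sigma^2\varepsilon^2,\qquad\varepsilon^2:=C_0G_h(e^{2\Delta/\lambda_2}-1).$$

We transfer this bound to the closed loop. Given the state history, the next-state density is a mixture of the densities $p_u$. This is true under any controller and under the training law. We have $\int p_u^2/p_{u'}\le e^{b^2}$, and joint convexity of $(x,y)\mapsto x^2/y$ extends this bound to mixtures.

Over $T$ steps, the likelihood ratio of the state paths therefore has second moment at most $e^{b^2T}$ under the training law. By Cauchy–Schwarz, under any controller and for $0\le t<T$,

$$\mathbb E\|Z_t-\bar Z_t\|\le e^{b^2T/2}\sigma\varepsilon.$$

Given a controller that reads $Z_t+\epsilon_t$, construct a delayed controller by feeding it $\bar Z_t+\epsilon_t$. Run the two with the same past, disturbances and private randomness. As long as their readings have agreed, couple the next readings maximally.

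The total variation distance between those readings is at most $\|Z_t-\bar Z_t\|/\sigma$. So the runs ever disagree with probability at most $Te^{b^2T/2}\varepsilon$. Their total costs differ by at most $c_{\max}T$, and the delayed run has expected cost at least $J_h$. ∎

### B.2 Proof of Proposition 2

Write $\mathsf H$ for differential entropy and $\mathbf U=(U_0,\dots,U_{k-1})$. Put

$$I_0=\mathsf H(\tilde Z_1)-\mathsf H(\epsilon),\qquad I_1=\mathsf H(\tilde Z_1\mid\tilde Z_0,U_0)-\mathsf H(\epsilon).$$

Both are finite and nonnegative. Gibbs' inequality gives $I_1\le\tilde\Delta_{\rm cons}$. For any critic and batch size, the contrastive score is at most the mutual information between target and context (Poole et al., 2019). Thus $\tilde\ell_{\rm cpc}\le I_0-I_1$.

By stationarity and the chain rule,

$$\begin{aligned}I_0-I(\tilde Z_k;\tilde Z_0,\mathbf U)&=I(\tilde Z_k;Z_{1:k}\mid\tilde Z_0,\mathbf U)\\&\le I(\tilde Z_{1:k};Z_{1:k}\mid\tilde Z_0,\mathbf U)\\&=\mathsf H(\tilde Z_{1:k}\mid\tilde Z_0,\mathbf U)-k\,\mathsf H(\epsilon)\ \le\ kI_1.\end{aligned}$$

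Hence $I(\tilde Z_k;\tilde Z_0,\mathbf U)\ge(I_0-I_1)-(k-1)I_1$, which proves the inequality.

For sharpness, take $f_{\mathcal S}=0$, scalar standard Gaussian frames and $E(x)=\gamma x$. Let $F$ be the exact conditional law, which is Gaussian with a linear mean. The left side of the proposition is zero.

The $k-1$ shared coordinates have conditional variances in $[\sigma^2,2\sigma^2]$, and the new coordinate has variance $\gamma^2+\sigma^2$. Therefore

$$\tilde\Delta_{\rm cons}=\ln\gamma+O(1),\qquad I_0-I_1=(k-1)\ln\gamma+O(1).$$

Let $\iota$ be the ratio of the conditional to the marginal density of the target. Jensen's inequality over the negative samples gives

$$\tilde\ell_{\rm cpc}\ge\mathbb E\ln\frac{\iota}{1+\iota/K},$$

which tends to $I_0-I_1$ as $K\to\infty$. Taking $\gamma$ large and then $K$ large rules out every coefficient below $k-1$. ∎

### B.3 The Scores in Section 5

Use the construction of Appendix A.6 with $k=2$, $n=3$, $M=3$, $r=2$ and $L=80$. On white noise, the symbols can be made exactly independent and uniform.

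**Consistency.** Since $\mathbb E\xi_t^2=4$, equation (13) gives $D=48/80^2=0.0075$. Thus $\Delta_{\rm cons}=0.375$ and $\ell_{\rm cons}>2.27$.

**Curvature.** Equation (14) gives $\ell_{\rm curv}\le20e^{-400}$.

**Contrastive term.** The prediction is uniform on $343$ grid points. Let $N_0$ count the negative samples with $d=0$, so that $\mathbb EN_0=255/343$. Every other negative sample has $\|d\|\ge2$, while $\|W\|\le0.13$. The computation in Lemma 1 then gives $\mathbb E_\epsilon\sqrt{r_j}\le e^{-37}$. Therefore

$$\Delta_{\rm cpc}\le\mathbb E\ln(1+N_0)+255e^{-37}\le\ln(1+255/343)+255e^{-37}<0.56,$$

and $\ell_{\rm cpc}>4.98$. ∎
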